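# Mistake Bounds Beyond the First Pass: Theory and Constructions for Perceptron Training on Inseparable Data

Claude

*Autonomous unpublished manuscript*

### Abstract

The mistake bound for the structured perceptron on inseparable data covers the first pass over the training set, but taggers are trained for many passes. We ask how many mistakes a later pass can contain, and give bounds that are independent of the pass number, the number of examples and the dimension. The answer depends on how the examples are ordered. Let $R$ be the radius of the data and $\delta$ the margin. With a fixed order, as in the original algorithm, a later pass can exceed the first-pass bound by a factor of order $R/\delta$, and by no more. With arbitrary reordering between passes the factor is of order $R^2/\delta^2$. With random reshuffling it is a constant, in expectation. Shuffling only once is not enough: we give a training set on which every fixed order incurs the factor $R/\delta$.

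## 1 Introduction

The perceptron algorithm of (Collins 2002) trains a tagger by decoding each training sentence in turn and making an additive correction after each mistake. For inseparable data it is justified by theorem 2 of that paper, which adapts a result of (Freund & Schapire 99). That theorem is stated for the first pass only. The experiments in the same paper use between 6 and 39 passes, and report that the scores of the unaveraged tagger vary considerably with the number of passes. Is the restriction to the first pass a limitation of the proof, or can a later pass really be much worse?

Existing results leave this open. Online mistake bounds (Gentile 2003; Mohri & Rostamizadeh 2013) can be applied to $t$ concatenated copies of the training set. This controls the average pass, but the resulting bound for pass $t$ grows as $\sqrt t$. The perceptron cycling theorem (Block & Levin 70; Gelfand et al. 2010) keeps the parameters in a bounded region, but the size of that region is not controlled by the margin and the hinge loss (see section 2.2). There are also many results on the last iterate of subgradient methods (Shamir & Zhang 2013; Liu & Zhou 2025; Beretta et al. 2026). These bound the value of the objective. The perceptron objective is minimized by the zero vector, so a small value does not imply few mistakes.

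This paper gives bounds that hold for every individual pass, under three ways of ordering the data, and shows that the factors in them are optimal up to constants. As far as we know, these are the first margin bounds for a single pass that are uniform in the pass number and the dimension. The algorithm is not modified, and the upper bounds apply to any model with exact decoding, including trigram taggers and weighted grammars.

## 2 Parameter Estimation

### 2.1 The Algorithm

We use the framework of (Collins 2002). There are training examples $(x_i,y_i)$ for $i=1\ldots n$, finite candidate sets $\mathbf{GEN}(x_i)\ni y_i$, and a representation $\Phi(x,y)\in\mathbb R^d$. An example enters the algorithm only through its *difference vectors*

$$g_{i,z}=\Phi(x_i,y_i)-\Phi(x_i,z),\qquad z\in\mathbf{GEN}(x_i).$$

Under parameters $\alpha$, we call $\alpha\cdot g_{i,z}$ the *gap* of candidate $z$. The correct candidate has gap 0, and the highest scoring candidates are those with the smallest gap. Figure 1 shows the algorithm.

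> **Initialization:** $\alpha=0$.
>
> **For** each pass $t=1\ldots T$, and each example $i$ in the order chosen for that pass:
> - Find a candidate $z$ with the smallest gap $\alpha\cdot g_{i,z}$.
> - If $z\ne y_i$, count a mistake and add $g_{i,z}$ to $\alpha$.

Figure 1: The structured perceptron, written with difference vectors.

We write $m_t$ for the number of mistakes in pass $t$, and $\alpha_t$ for the parameters at the end of that pass. The upper bounds allow any tie-breaking rule that depends only on the past and the current example. In the constructions, ties go to the earliest candidate in a fixed list. An example specified by a single vector $g$ has two candidates: an incorrect one, listed first, with difference vector $g$, and the correct one. It causes a mistake exactly when $\alpha\cdot g\le0$.

### 2.2 A Motivating Example

Let $\mathbf U,e_1,\ldots,e_{n-1}$ be orthonormal and let $\delta\le1/2$. Consider the training sequence

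$$\delta\mathbf U+\tfrac12e_1,\quad\ldots,\quad\delta\mathbf U+\tfrac12e_{n-1},\quad-\delta\mathbf U .$$

The vector $\mathbf U$ has margin $\delta$ on all examples but the last. For $t<n$, pass $t$ has two mistakes, on example $t$ and on the last example. Thus $\alpha_t=\frac12(e_1+\cdots+e_t)$, and one outlier makes the parameters grow to length $\sqrt t/2$.

Suppose we now feed the algorithm copies of $\delta(\mathbf U-\alpha_t/\|\alpha_t\|)$. The vector $\mathbf U$ has margin $\delta$ on this example too, yet the algorithm makes at least $\sqrt t/(4\delta)$ consecutive mistakes on it. So on an arbitrary stream, late bursts of mistakes can be as large as we like.

In training, however, the new example would have been present in every earlier pass, and might have caused corrections then. The question is how well such an example can remain hidden.

### 2.3 Ordering the Examples

We consider three ways of choosing the orders in figure 1:

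- **Arbitrary orders.** Each pass may use any permutation of the examples.
- **A fixed order.** Every pass uses the same permutation, as in (Collins 2002).
- **Random reshuffling.** Each pass uses an independent, uniformly random permutation.

## 3 Theory for Later Passes

We need a measure of how far the data is from being separable.

**Definition 1** *Let $\|\mathbf U\|=1$ and $\delta>0$. Let $R\ge\delta$ satisfy $\|g_{i,z}\|\le R$ for all $i,z$. Put $\epsilon_i=\max\{0,\ \delta-\min_{z\ne y_i}\mathbf U\cdot g_{i,z}\}$, and define*

$$\kappa=\frac R\delta,\qquad L=\sum_i\frac{\epsilon_i}{\delta},\qquad D=\sqrt{\sum_i\epsilon_i^2},\qquad B=\frac{(R+D)^2}{\delta^2}.$$

Here $L$ is the total hinge loss of $\mathbf U/\delta$ on the training set. Theorem 2 of (Collins 2002) states that $m_1\le B$. The corresponding bound in terms of $L$ is $m_1\le(\sqrt L+\kappa)^2$; see (Mohri & Rostamizadeh 2013) for the classification case. The same argument applied to $t$ passes gives

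$$m_t\le L+2\kappa\big(\kappa+\sqrt{tL}\big).$$

The theorems below remove the dependence on $t$. Each holds for every choice of $\mathbf U$ and $\delta$ (see section 5 for proofs).

### 3.1 Arbitrary orders

**Theorem 1** *For any orders, any $k$ consecutive passes contain at most $\max\{k,49\kappa^2\}\,(4L+3)$ mistakes. In particular, for every $t$,*

$$m_t\le49\kappa^2(4L+3).$$

Thus the unbounded bursts of section 2.2 cannot occur when the same examples are seen in every pass, even though the parameters can still become arbitrarily large for fixed $\kappa$ and $L$.

### 3.2 A fixed order

**Theorem 2** *If every pass uses the same order, then for every $t$,*

$$m_t\le L+\kappa(4L+3)+14\kappa^2\sqrt{4L+3}.$$

When $L\ge\kappa^2$ this is $O(\kappa L)$. This is the relevant case for a growing corpus in which a fixed fraction of the sentences are mislabeled.

### 3.3 Random reshuffling

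**Theorem 3** *Under random reshuffling, for every $t$,*

$$E[m_t]\le\big(\sqrt L+451\,\kappa\big)^2 .$$

This has the form of the first-pass bound, and the coefficient of $L$ is still exactly 1. We have not tried to optimize the other constants.

## 4 Constructions

We now describe two training sets on which late bursts do occur. Both use a simple fact. If $v$ and $v'$ make an angle $\lambda<\pi/2$ and $\|v\|=\|v'\|\cos\lambda$, then

$$v\cdot(v'-v)=0,\qquad\|v'-v\|\le\lambda\|v'\|. \tag{1}$$

So updates with gap 0 can move the parameters along a slowly widening spiral. Throughout this section $R=1$ and $\delta=1/\kappa\le1/2$.

### 4.1 A Data Set for Arbitrary Orders

Fix an integer $N\ge2$ and orthonormal vectors $\mathbf U,e_1,e_2$. Put $\lambda=4\delta/N$ and $\rho=N/(8\delta)$. Choose a positive integer $S$ with $\rho(\cos\lambda)^{NS}\le1$.

Let the angles $\psi_0,\ldots,\psi_{NS}$ start at $-2\delta$ and sweep back and forth between $-2\delta$ and $2\delta$ in steps of size $\lambda$. Each sweep takes $N$ steps. Define

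$$v_k=\rho(\cos\lambda)^{NS-k}(\cos\psi_k\,e_1+\sin\psi_k\,e_2).$$

The training set consists of:

- the example $v_0$;
- a *step* $v_k-v_{k-1}+\delta\mathbf U$ for each $k=1\ldots NS$;
- $N$ copies of $-\delta\mathbf U$;
- $\lfloor\kappa^2N/32\rfloor+1$ copies of each of $g_\pm=\delta(\mathbf U-e_1)\pm\frac12e_2$.

The idea is to hide $g_+$ at one end of each sweep and $g_-$ at the other, until the parameters have become long.

### 4.2 A Data Set for All Fixed Orders

A fixed order does not let us choose when an example is shown. Instead we rotate the parameters into new directions in each pass. We also use large candidate sets to prepare a separate rotation for every order.

Fix an integer $N\ge12$. Put $\lambda=\pi/(2N)$ and $\rho=N/2$, and choose a positive integer $S$ with $\rho(\cos\lambda)^{2NS}\le1/2$. There are $2N$ examples called *drivers* and $\lceil\kappa N/16\rceil$ called *followers*. Each difference vector is the sum of a *main part* and a small *clock part*. The basis vectors introduced below, together with $\mathbf U$, are all orthonormal.

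For each ordering $\sigma$ of the drivers, take basis vectors $e^\sigma_1,\ldots,e^\sigma_{2S+2}$. For $k=(q-1)N+j$ with $1\le q\le2S$ and $0\le j\le N$, define

$$v^\sigma_k=\rho(\cos\lambda)^{2NS-k}\big(\cos(j\lambda)\,e^\sigma_q+\sin(j\lambda)\,e^\sigma_{q+1}\big).$$

A *history* is a nonempty prefix of the string formed by repeating some ordering $\sigma$ a total of $S+1$ times. A history of length at least $2N$ determines $\sigma$. Write $\omega^-$ for the history $\omega$ with its last symbol removed. Take a basis vector $o$, and a basis vector $o_\omega$ for each history. Fix $K$ with $K^2>2N(S+1)$, and put

$$P_\emptyset=0,\qquad P_\omega=|\omega|\,o+K\,o_\omega .$$

For a small $\eta>0$, the incorrect candidates are as follows.

- For each history $\omega$, the last driver in $\omega$ has a candidate with clock part $\eta(P_\omega-P_{\omega^-})$. Its main part is $0$ if $|\omega|<2N$, is $v_0^\sigma$ if $|\omega|=2N$, and is $v^\sigma_k-v^\sigma_{k-1}$ if $|\omega|=2N+k$ with $k\ge1$.
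- For each $\sigma$, each of the first $N$ drivers in $\sigma$ has a *final* candidate with main part $\frac12(e^\sigma_{2S+2}-e^\sigma_{2S+1})$ and clock part $\eta o$.
- For each $\sigma$, each follower has a *final* candidate with main part $\delta(\mathbf U-e^\sigma_{2S+2})$ and clock part $\eta o$.

Each follower lists its correct candidate first. Each driver lists first the candidate for its history of length 1.

### 4.3 Results

**Theorem 4** *The three-dimensional training set of section 4.1 has $L=2N+1$ and $D^2/\delta^2=4N+1$. There is a sequence of orders for which $m_{S+1}\ge\kappa^2N/32$.*

**Theorem 5** *For sufficiently small $\eta$, the training set of section 4.2 has $L=D^2/\delta^2=2N$, and every fixed order gives $m_{S+2}+m_{S+3}\ge\kappa N/16$.*

These results can be compared directly with the first-pass bound $B$. Replacing $\delta$ by $\delta/2$ doubles $\kappa$ and changes the hinge loss to

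$$\sum_i\max\{0,\,2\epsilon_i/\delta-1\}\le D^2/\delta^2 .$$

Since $\kappa^2+D^2/\delta^2\le B$, theorems 1, 2 and 3 give bounds of $O(\kappa^2B)$, $O(\kappa B)$ and $O(B)$ on every training set. Taking $N\ge\kappa^2$ in theorems 4 and 5 makes $B=O(N)$, so the factors $\kappa^2$ and $\kappa$ are both attained. Figure 2 summarizes the results.

| Ordering | Worst pass, relative to the first-pass bound |
|---|---|
| Reshuffled for every pass (in expectation) | $O(1)$ |
| Fixed, whether given, shuffled once, or chosen optimally | $\Theta(R/\delta)$ |
| Arbitrary | $\Theta(R^2/\delta^2)$ |

Figure 2: The worst-case cost of extending the first-pass bound to every pass.

## 5 Proofs of the Theorems

Rescaling the features does not change the mistakes, so we take $R=1$. Write $\Delta_t=\alpha_t-\alpha_{t-1}$, so that $\|\Delta_t\|\le m_t$.

It is convenient to add passes $t\le0$ in which the parameters are 0 and the decoder returns the correct candidate. This is a valid decoding, since every gap is 0. These passes have $m_t=0$ and $\alpha_t=\Delta_t=0$.

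Three facts are used repeatedly. First, with $u=\mathbf U/\delta$, definition 1 gives

$$\mathbf 1[z\ne y_i]\le\epsilon_i/\delta+u\cdot g_{i,z}. \tag{2}$$

Second, summing Eq. 2 over passes $a\ldots b$ and using $\|u\|=\kappa$ gives

$$\sum_{t=a}^bm_t\le(b-a+1)L+\kappa\|\alpha_b-\alpha_{a-1}\|. \tag{3}$$

Third, suppose $g$ and $g'$ belong to the same example and have the smallest gap under $\theta$ and $\theta'$ respectively. Then

$$(\theta-\theta')\cdot(g-g')\le0. \tag{4}$$

This remains true if $g'$ is a convex combination of such vectors.

**Proof of Theorem 1:** Comparing a run with its own iterates, and then varying the length of an average, is a technique from (Shamir & Zhang 2013). Here we compare with both ends of a window of passes. This shows that a suitable loss is approximately convex as a function of the pass number. An approximately convex sequence that is constant in the distant past cannot fall quickly, and a burst of mistakes would force it to do so.

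Define

$$\beta_t=\tfrac12(\alpha_{t-1}+\alpha_t),\qquad f_t=-\beta_t\cdot\Delta_t,\qquad w_t=m_t+1 .$$

*Step 1: comparing two passes.* Take any passes $s$ and $t$. Let $\theta_i$ be the parameters when example $i$ is decoded in pass $s$. Let $g_i$ and $g_i'$ be its updates, possibly zero, in passes $s$ and $t$. Expanding $\|\alpha_s\|^2-\|\alpha_{s-1}\|^2$ one update at a time gives

$$2\beta_s\cdot\Delta_s\le2\sum_i\theta_i\cdot g_i+m_s .$$

Decoding ensures that $\theta_i\cdot g_i\le\theta_i\cdot g'_i$. Also, $\theta_i$ lies on a path of length at most $m_s$ from $\alpha_{s-1}$ to $\alpha_s$, so $\|\theta_i-\beta_s\|\le m_s/2$. Hence $2\beta_s\cdot\Delta_s\le2\beta_s\cdot\Delta_t+m_sm_t+m_s$, which implies

$$2(\beta_t-\beta_s)\cdot\Delta_t\le2(f_s-f_t)+w_sw_t. \tag{5}$$

*Step 2: summing over a window.* Let $\tau=\lceil48\kappa^2\rceil\le49\kappa^2$. Call an integer interval $[a,b]$ with $b\le T$ *long* if it contains at least $\tau$ passes. Let $\mu$ be the largest average of $w_t$ over a long window. The maximum exists, because every long window splits into windows of length between $\tau$ and $2\tau$, and these have finitely many different averages.

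Put $F_t=f_t+\mu w_t$, and let $A(a,b)$ be the average of $F_t$ over $[a,b]$.

Take a long window $[a,b]$ of length $k$. Write $X=\alpha_b-\alpha_{a-1}$ and $W=\sum_{t=a}^bw_t$, so that $\|X\|\le W\le k\mu$. Summing Eq. 5 over $t\in[a,b]$ gives

$$X\cdot(\alpha_b+\alpha_{a-1}-2\beta_s)\le2kf_s-2\sum_{t=a}^bf_t+w_sW .$$

The left side is $\|X\|^2-X\cdot\Delta_a$ for $s=a$, and $-\|X\|^2+X\cdot\Delta_b$ for $s=b$. We have $|X\cdot\Delta_s|\le k\mu w_s$ and $\sum_{t=a}^bf_t\ge kA(a,b)-k\mu^2$. Therefore

$$\frac{\|X\|^2}{2k}\le F_a-A(a,b)+\mu^2, \tag{6}$$

$$-\frac{\|X\|^2}{2k}\le F_b-A(a,b)+\mu^2. \tag{7}$$

*Step 3: $F$ cannot fall far below a trailing average.* Adding Eqs. 6 and 7 gives the approximate convexity

$$2A(a,b)\le F_a+F_b+2\mu^2 .$$

Fix $b$, and let $I_k=\sum_{t=b-k+1}^b(F_t-F_b-2\mu^2)$. The last inequality says that $2I_k/k\le I_k-I_{k-1}$ for $k\ge\tau$. Equivalently,

$$\frac{I_{k-1}}{(k-1)(k-2)}\le\frac{I_k}{k(k-1)} .$$

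Since $F_t$ is constant for $t\le0$, we have $|I_k|=O(k)$, and this nondecreasing sequence tends to 0. It follows that $I_k\le0$ for all $k\ge\tau$. In other words, for every long window,

$$F_b-A(a,b)\ge-2\mu^2. \tag{8}$$

*Step 4: finding a window with a small displacement.* Let $[b-\ell+1,b]$ be a long window on which the average of $w_t$ is $\mu$. Put $c=b-2\ell+1$. Let $A_0=A(c,b)$, and let $A_1$ and $A_2$ be the averages of $F_t$ over the first and second halves of $[c,b]$.

Extend the first half to the right one pass at a time. By Eq. 8,

$$A_0-A_1=\sum_{k=\ell+1}^{2\ell}\frac{F_{c+k-1}-A(c,c+k-1)}{k-1}\ \ge\ -\sum_{k=\ell+1}^{2\ell}\frac{2\mu^2}{k-1}.$$

Extending the second half to the left in the same way gives

$$A_0-A_2=\sum_{k=\ell+1}^{2\ell}\frac{F_{b-k+1}-A(b-k+1,b)}{k-1}.$$

But $A_0-A_2=-(A_0-A_1)$. So some window $[a,b]$ of length $k\in(\ell,2\ell]$ has $F_a-A(a,b)\le2\mu^2$. For this window Eq. 6 gives $\|X\|^2\le12\ell\mu^2$. By Eq. 3 and $\ell\ge48\kappa^2$,

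$$\ell\mu\le\sum_{t=a}^bw_t\le2\ell(L+1)+\kappa\mu\sqrt{12\ell}\le2\ell(L+1)+\frac{\ell\mu}2 .$$

Thus $\mu\le4(L+1)$, and every long window averages at most $4L+3$ mistakes per pass. Any shorter window is contained in a window of length $\tau$, which completes the proof. $\blacksquare$

**Proof of Theorem 2:** Run passes $s-1$ and $s$ side by side. They see the same example at each step. The difference between their parameters starts at $\Delta_{s-1}$ and ends at $\Delta_s$. By Eq. 4, a pair of updates $g,g'$ increases its squared length by at most $\|g-g'\|^2\le2\|g\|^2+2\|g'\|^2$. Hence

$$\|\Delta_s\|^2\le\|\Delta_{s-1}\|^2+2(m_{s-1}+m_s).$$

Put $M=4L+3$. By the proof of theorem 1, the $\tau$ passes ending at $t$ contain at most $\tau M$ mistakes. One of them therefore has at most $M$ mistakes. Summing the last inequality from that pass onward gives

$$\|\Delta_t\|^2\le M^2+4\tau M\le M^2+196\kappa^2M .$$

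Eq. 3 now gives $m_t\le L+\kappa M+14\kappa^2\sqrt M$. $\blacksquare$

**Proof of Theorem 3:** We compare the perceptron with a proximal sequence started some time earlier. A comparison of this kind, over successively longer windows, is used in (Beretta et al. 2026) for subgradient methods with conditionally unbiased noise. Here the sampling is without replacement, and the errors must be bounded in terms of $L$ rather than $n$.

The case $n=1$ is trivial, so assume $n\ge2$. Let $\theta_r$ be the parameters after $r$ examples in total, so that $\alpha_t=\theta_{nt}$.

*Step 1: proximal sequences.* Define the convex function $J(\alpha)=\frac1n\sum_i\max_z(-\alpha\cdot g_{i,z})$. For $0\le s<T$, let

$$p^s_0=\alpha_s,\qquad p^s_r=\arg\min_p\Big\{J(p)+\tfrac12\|p-p^s_{r-1}\|^2\Big\}.$$

Since 0 minimizes $J$, we have $p^0_r=0$ for all $r$. We omit $s$ when it is fixed, and write $d_r=p_r-p_{r-1}$.

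The vector $-d_r$ is a subgradient of $J$ at $p_r$. So $d_r=\frac1n\sum_ih_{r,i}$, where $h_{r,i}$ is a convex combination of those difference vectors of example $i$ that have the smallest gap under $p_r$. We choose these vectors as functions of $\alpha_s$. The total weight of incorrect candidates in $h_{r,i}$ is at least $\|h_{r,i}\|^2$, so Eq. 2 gives

$$\sum_i\|h_{r,i}\|^2\le L+\kappa n\|d_r\|. \tag{9}$$

We also need a discrete form of the smoothing property of gradient flows (Brézis 73):

$$\|d_{r+1}\|\le\|d_r\|,\qquad r\|d_r\|\le\|p_r-p_0\|. \tag{10}$$

The first inequality holds because monotonicity of subgradients gives $(d_r-d_{r+1})\cdot d_{r+1}\ge0$. For the second, convexity gives $J(p_{k-1})-J(p_k)\ge\|d_k\|^2$. Hence, for $1\le k\le r$,

$$\begin{aligned}\|p_{k-1}-p_r\|^2-\|p_k-p_r\|^2&=\|d_k\|^2+2d_k\cdot(p_r-p_k)\\&\ge\|d_k\|^2+2\big(J(p_k)-J(p_r)\big)\\&\ge\big(1+2(r-k)\big)\|d_r\|^2 .\end{aligned}$$

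Summing over $k$ proves Eq. 10.

Write $\|Y\|_E=(E\|Y\|^2)^{1/2}$. Let $Q$ and $Z$ be the smallest numbers such that

$$\|\theta_{ns+r}-\alpha_s\|_E\le Q\sqrt{\lceil r/n\rceil},\qquad\|\theta_{ns+r}-p^s_r\|_E\le Z\sqrt{\lceil r/n\rceil}$$

for all $0\le s<T$ and $1\le r\le n(T-s)$. Both are finite. By the triangle inequality,

$$\|p^s_r-p^s_0\|_E\le(Q+Z)\sqrt{\lceil r/n\rceil}. \tag{11}$$

Put $V=L+\kappa(Q+Z)$. Eq. 3 shows that $E[m_t]\le V$ for every $t\le T$, so it suffices to bound $V$.

*Step 2: $Q\le10Z$.* Fix $s$ and $r$, and let $k=\lceil r/n\rceil$. Suppose that $s\ge4k$, and consider the proximal sequence started at $\alpha_{s-4k}$. At its steps $4kn$ and $4kn+r$, its distances from the perceptron in $\|\cdot\|_E$ are at most $Z\sqrt{4k}$ and $Z\sqrt{5k}$. By Eq. 10, between these steps it moves by at most

$$kn\|d_{4kn}\|\le\tfrac14\|p_{4kn}-p_0\|.$$

Using Eq. 11, we obtain

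$$\|\theta_{ns+r}-\alpha_s\|_E\le\Big(\tfrac12(Q+Z)+(2+\sqrt5)Z\Big)\sqrt k .$$

If $s<4k$, the same bound follows by using the sequence $p^0$, which does not move. Thus $Q\le\frac12(Q+Z)+(2+\sqrt5)Z$, and so $Q\le10Z$.

*Step 3: $Z^2\le V+4Q\sqrt V$.* Fix $s$, and consider step $r=(k-1)n+j+1$, where $0\le j<n$. This step lies in pass $s+k$, of which $j$ examples have already been seen. Let $\theta$ be the current parameters, $i$ the next example, and $g$ its update. Then

$$\begin{aligned}\|\theta+g-p_r\|^2-\|\theta-p_{r-1}\|^2&=2(\theta-p_r)\cdot(g-d_r)+\|g\|^2-\|d_r\|^2\\&\le2(\theta-p_r)\cdot(h_{r,i}-d_r)+\|g\|^2,\end{aligned} \tag{12}$$

where the inequality follows from Eq. 4.

Let $\alpha'=\alpha_{s+k-1}$. Given the earlier passes, $\alpha'$, $p_r$ and $h_{r,1},\ldots,h_{r,n}$ are fixed, and $i$ is uniform. So $E[(\alpha'-p_r)\cdot(h_{r,i}-d_r)]=0$. Let $\bar h$ be the average of the vectors $h_{r,\cdot}$ over the $n-j$ examples not yet seen in this pass. Conditioning also on the first $j$ examples of the pass gives

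$$E[(\theta-p_r)\cdot(h_{r,i}-d_r)]=E[(\theta-\alpha')\cdot(\bar h-d_r)]\le Q\,\|\bar h-d_r\|_E .$$

This vanishes for $j=0$. For $j\ge1$ we use the variance formula for sampling without replacement, as in (Mishchenko et al. 2020), followed by Eq. 9:

$$E\|\bar h-d_r\|^2\le\frac{j}{(n-1)(n-j)}\,E\Big[\frac1n\sum_{i'}\|h_{r,i'}\|^2\Big]\le\frac{L+\kappa j\,E\|d_r\|}{(n-1)(n-j)} .$$

Since $r\ge kj$, Eqs. 10 and 11 give $jE\|d_r\|\le Q+Z$. So the last numerator is at most $V$.

Now $\sum_{j=1}^{n-1}\big((n-1)(n-j)\big)^{-1/2}\le2$. Over a pass, or an initial part of one, the first terms on the right of Eq. 12 therefore contribute at most $4Q\sqrt V$ in expectation. The terms $\|g\|^2$ contribute at most $E[m_{s+k}]\le V$. Summing from $\theta_{ns}=p_0$ proves step 3.

*Step 4: combining the bounds.* Steps 2 and 3 give $Z^2\le V+40Z\sqrt V$, so $Z\le41\sqrt V$. Hence

$$V\le L+11\kappa Z\le L+451\kappa\sqrt V,$$

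which implies $\sqrt V\le\sqrt L+451\kappa$. $\blacksquare$

**Proof of Theorem 4:** All examples have length at most 1; for the steps this follows from Eq. 1 and $\rho\lambda=1/2$. The example $v_0$ has $\epsilon_i=\delta$, each copy of $-\delta\mathbf U$ has $\epsilon_i=2\delta$, and the others have $\epsilon_i=0$. This gives $L$ and $D$.

Consider the two rays at angles $\pm2\delta$ in the plane of $e_1,e_2$. Every example other than $-\delta\mathbf U$ has a positive gap on at least one of them:

- The example $v_0$ lies on one of the rays.
- A step leaving angle $\psi$ in the increasing direction has planar direction $\psi+\pi/2$. Its gap on the ray at $2\delta$ has the sign of $\sin(2\delta-\psi)$, which is positive. Decreasing steps are symmetric.
- The gap of $g_\pm$ on the ray at $\pm2\delta$ has the sign of $\frac12\sin2\delta-\delta\cos2\delta$, which is positive.

We arrange that pass $s\le S$ moves the parameters from $v_{(s-1)N}$, on one ray, to $v_{sN}$, on the other. Pass 1 first shows $v_0$, which sets $\alpha=v_0$. Each pass shows the $N$ steps of its sweep in order, each followed by a copy of $-\delta\mathbf U$. By Eq. 1, step $k$ has gap 0 at $v_{k-1}$, and moves the parameters to $v_k+\delta\mathbf U$. The next example then has gap $-\delta^2$, and moves them to $v_k$. Every remaining example is shown before or after the sweep, on a ray where its gap is positive, and causes no update.

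Pass $S+1$ starts with $e_1$-coordinate $\rho\cos2\delta\ge\rho/2$. Show $g_-$ whenever the $e_2$-coordinate is nonnegative, and $g_+$ otherwise. After $l$ such updates, the next gap is at most $\delta(2l\delta-\rho/2)$. This is nonpositive for all $l\le\rho/(4\delta)=\kappa^2N/32$. $\blacksquare$

**Proof of Theorem 5:** The clock part records the history of the run in spare coordinates. Devices of this kind are familiar from lower bounds for gradient methods; see for example (Schliserman et al. 2024).

All main parts have length at most $\pi/4$, so $R=1$ is valid for small $\eta$. Drivers have $\epsilon_i=\delta$ and followers have $\epsilon_i=0$, which gives $L$ and $D$. Every gap is the sum of a main gap and a clock gap. For histories $\omega$ and $\nu$,

$$(P_\omega-P_{\omega^-})\cdot P_\nu=|\nu|+K^2\big(\mathbf 1[\nu=\omega]-\mathbf 1[\nu=\omega^-]\big). \tag{13}$$

This is negative if $\nu=\omega^-$, and positive otherwise.

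Fix any order of the training set. Let $\sigma$ be the order it induces on the drivers, and omit the superscript $\sigma$.

*Passes $1\ldots S+1$.* We claim that no follower causes a mistake, and that each driver selects the candidate whose history is the sequence of drivers visited so far, including itself. Up to and including the first driver, this follows from the tie-breaking lists.

Suppose the claim holds up to history $\nu$. The clock part of $\alpha$ is then $\eta P_\nu$. Its main part is 0 if $|\nu|<2N$, and $v_{|\nu|-2N}$ otherwise. We check that all main gaps of the next example are 0. This is clear when the main part is 0. It also holds for followers, since every $v_k$ is orthogonal to their main parts.

Otherwise the next example is a driver that sees $v_{k-1}$, where $k=(q-1)N+j$ and $1\le j\le N$. This vector lies in the span of $e_q,e_{q+1}$. It is orthogonal to $v_k-v_{k-1}$ by Eq. 1. The driver's other nonzero main parts for $\sigma$ lie in spans of $e_{q'},e_{q'+1}$ with $q'\ne q$ of the same parity as $q$. This includes a final candidate, for which $q'=2S+1$, and $v_0$, for which we take $q'=0$ and $e_0=0$. All of these are orthogonal to $v_{k-1}$, as are the main parts for other orderings.

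The clock gaps therefore decide. Final candidates have positive clock gaps. By Eq. 13, the only candidate of a driver with a negative gap is the one extending $\nu$. This proves the claim. At the end of pass $S+1$ the main part of $\alpha$ is $\rho e_{2S+1}$.

*Passes $S+2$ and $S+3$.* Let $c$ be the $\mathbf U$-coordinate of $\alpha$, which is $\delta$ times the number of mistakes on followers. Suppose for a contradiction that $c<\rho/8$ throughout both passes.

We show by induction that only the final candidates for $\sigma$ cause updates, and that the main part of $\alpha$ is $a\,e_{2S+1}+b\,e_{2S+2}+c\,\mathbf U$ with

$$a+b+c=\rho,\qquad a>b-1,\qquad c\ge0 .$$

These conditions hold initially, and they imply $2a>\rho-c-1>0$. The history $\nu$ has maximal length, and final candidates add only $\eta o$ to the clock. So all incorrect candidates have positive clock gaps. Since $a>0$ and $c\ge0$, every main gap is nonnegative, except possibly those of the final candidates for $\sigma$. Here we use the fact that the $e_{2S+1}$-coordinate of $v_k$ is nondecreasing in $k$. There are thus two possible updates:

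- A driver's final candidate has main gap $(b-a)/2$. It can be chosen only if $b<a$, and it changes $(a,b)$ to $(a-\frac12,\,b+\frac12)$.
- A follower's final candidate has main gap $\delta(c-b)$. It changes $(b,c)$ to $(b-\delta,\,c+\delta)$.

Both updates preserve the conditions, and neither decreases $b+c$.

During these passes the clock gap of a final candidate is at most $\eta^2(2N(S+1)+2n)$. Take $\eta$ small enough that this is at most $\delta$.

If all of the first $N$ drivers caused mistakes in pass $S+2$, then $a$ would fall to $\rho-N/2=0$, which is impossible. So one of them is decoded correctly. At that moment $b\ge a-1$. Since $a+b+c=\rho$ and $c\ge0$, we have $b+c\ge(\rho-1)/2$ from then on.

If a follower is decoded correctly in pass $S+3$, then $c\ge b-1$ at that moment. This gives $c\ge(\rho-3)/4\ge\rho/8$, because $\rho\ge6$. If instead every follower causes a mistake in that pass, then $c\ge\delta\kappa N/16=\rho/8$. Both cases contradict our assumption.

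Hence $c$ reaches $\rho/8$ during these two passes, which requires at least $\rho/(8\delta)=\kappa N/16$ mistakes. $\blacksquare$

## 6 Conclusions

The restriction to the first pass in the perceptron's bound for inseparable data is necessary. With a fixed order, a later pass can exceed the bound by a factor of order $R/\delta$, even when the order is chosen optimally. The loss is never greater than this, however long training continues. Reshuffling before each pass removes it in expectation, while arbitrary reordering squares it.

Two questions remain. Theorems 2 and 5 match when $L\ge\kappa^2$, but we do not know whether the term $\kappa^2\sqrt L$ is needed for smaller $L$. Also, our constructions use real-valued features, and the one for all fixed orders uses very large candidate sets. The upper bounds apply to trigram taggers with indicator features, but we do not know how closely those taggers can approach them.
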